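# Approximate Fisher Equilibrium by Auction: the Ratio 27/28 for Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract** Nesterov and Shikhman showed that a decentralized auction leads a Fisher market with concave utilities and compact consumption sets to a Fisher–Gale equilibrium. At the equilibrium it selects, a consumer may obtain only half of the utility that she can afford. Assuming free disposal, we raise this guarantee from $1/2$ to $27/28$ for every consumer, within the same auction design and without compactness. The main tool is a rule for ordering goods which spends the whole budget, obeys the law of demand, and loses at most $1/28$ of the affordable utility. No rule that respects the budget and the law of demand can guarantee more than $37/38$. If consumers compute their orders exactly, the historical averages violate budgets and market clearing by $O(t^{-1/2})$ after $t$ rounds, and the utility ratio is at least $27/28-O(t^{-1/4})$. The constants do not depend on the utilities. With the original ordering rule, our algorithm reaches Fisher–Gale equilibria at the original rate, again without compactness.

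**Keywords** Fisher equilibrium · Approximate equilibrium · Law of demand · Price adjustment · Auction

**Mathematics Subject Classification** 91B50 · 91B26 · 90C25

## 1 Introduction

In a Fisher market, consumers spend fixed wealths on goods in fixed supply. At equilibrium the market clears and everybody holds a best affordable bundle. For concave utilities that are homogeneous of degree one, equilibria solve the convex program of Eisenberg and Gale [1, 2]. For general concave utilities, computing an equilibrium is PPAD-hard, already in the separable piecewise linear case [3].

Nesterov and Shikhman [4] therefore relaxed the concept to that of Fisher–Gale equilibrium, and proposed an auction in which consumers post individual prices and producers serve the highest offers. Their Theorem 4.1 gives convergence to Fisher–Gale equilibria at the rate $O(t^{-1/2})$ when consumption sets are compact. The limits are the solutions of the Eisenberg–Gale program. Garg, Tao and Végh [5] showed that at such a solution each consumer gets at least half of the utility that she can afford, and that this factor is tight.

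To our knowledge, $1/2$ is the best ratio in the literature for general concave utilities, even for centralized polynomial-time algorithms; see the account in [6]. Under the PCP-for-PPAD conjecture, some constant ratio below one is PPAD-hard to achieve [7].

The aim of this paper is to make the auction converge to a much better approximation of Fisher equilibrium. Our main result, Theorem 4.1, improves the theorem of [4] in two ways.

- Under free disposal, every consumer who uses our *layered orders* spends her whole wealth in the limit and gets at least $27/28$ of the affordable utility.
- Compactness is not needed, for the new orders or the original ones, and the error bounds do not depend on the utilities.

Producers act as in [4], and a consumer observes only her own deliveries. The analysis does not minimize a total revenue. It uses only the law of demand, and Proposition 2.1 shows that this approach cannot go beyond $37/38$. The exact threshold between $27/28$ and $37/38$ remains open.

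The better ratio has a cost. The limit under layered orders need not be a Fisher–Gale equilibrium, and consumers may discard part of their purchases. A layered order combines a one-parameter family of ordinary demands. As in [4], we assume that consumers solve their own problems exactly, and we count auction rounds rather than bit operations. The prices that we report are historical averages of the highest offers.

Several ideas come from earlier work. Hildenbrand [8] discovered that spreading income uniformly produces the law of demand, and the rectangle argument in Theorem 2.1 is a version of this fact; see also [9]. Monotone demand was used to compute Fisher equilibria in [10]. Closest in spirit is the work of Liu, Tao and Yan [11], who use a monotone variational inequality to approximate Hylland–Zeckhauser equilibria of matching markets with additive error $0.0756$. Our price update is dual averaging [12] with a small logarithmic barrier added for stability, a device known from bandit learning [13].

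Section 2 introduces layered orders. Section 3 describes the auction and studies historical averages. Section 4 contains the algorithm and the main theorem. Three proofs are placed in the Appendix.

**Notation** We write $x^{(j)}$ for the coordinates of $x\in\mathbb R^n$, and $\mathbb R^n_+$, $\mathbb R^n_{++}$ for the nonnegative and positive orthants. Inequalities, maxima and positive parts $(\cdot)_+$ of vectors are coordinatewise.

## 2 Approximate Fisher Equilibrium

There are $I$ consumers and $n$ divisible goods with aggregate supply $e\in\mathbb R^n_{++}$. Consumer $i$ has wealth $w_i>0$, and $W=\sum_i w_i$. The following assumption holds throughout.

**Assumption 2.1** The consumption set $X_i\subset\mathbb R^n_+$ is closed, convex and contains $0$. The utility $u_i:X_i\to\mathbb R_+$ is concave, upper semicontinuous and not maximal at $0$.

Under *free disposal*, a purchase $x\in\mathbb R^n_+$ is worth
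$$\hat u_i(x)=\max\{u_i(y): y\in X_i,\ y\le x\}.$$
This function is concave, upper semicontinuous, nondecreasing and nonconstant. In the standard case $X_i=\mathbb R^n_+$ it equals $u_i$, because a nonnegative concave function on the orthant is nondecreasing. The utility affordable with budget $a$ is
$$v_i(p,a)=\sup\{\hat u_i(x): x\ge0,\ \langle p,x\rangle\le a\}.$$
Prices and bundles *clear the market* if
$$p\ge0,\qquad \sum_i x_i\le e,\qquad \Big\langle p,\,e-\sum_i x_i\Big\rangle=0.\tag{2.1}$$

**Definition 2.1** (cf. [5]) Prices $p$ and bundles $x_i\ge0$ form a *$\beta$-Fisher equilibrium* if (2.1) holds and, for all $i$,
$$\langle p,x_i\rangle\le w_i,\qquad \hat u_i(x_i)\ge\beta\,v_i(p,w_i).$$

**Definition 2.2** ([4]) They form a *Fisher–Gale equilibrium* with utility prices $q_i$ if (2.1) holds and, for all $i$, $\langle p,x_i\rangle\le w_i$ and $x_i$ maximizes the revenue $q_iu_i(x)-\langle p,x\rangle$ over $X_i$.

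In [4], a consumer facing prices $p$ orders a maximizer in
$$\mathrm{LR}_i(p)=\sup_{x\in X_i}\,[\,w_i\ln u_i(x)-\langle p,x\rangle\,].$$
We call it a *Gale order*. It exists for all $p\in\mathbb R^n_{++}$. By [4, Theorem 2.1(b)], it costs at most $w_i$ and maximizes the revenue for $q_i=w_i/u_i(x)$. Both facts follow from the first-order condition and do not use compactness.

**Example 2.1** (cf. [5]) Take one unit of a single good and two consumers of wealth $1$, with $u_1(x)=x$ and $u_2(x)=1+x$. Gale orders clear the market at $p=1$, $x_1=1$, $x_2=0$. The second consumer has utility $1$, although she can afford utility $2$.

We now construct a better order. For the rest of this section, fix one consumer and write $u$ for $\hat u_i$. We take her wealth to be $1$; a consumer of wealth $w$ applies the construction to $p/w$.

Fix $p\in\mathbb R^n_{++}$. The function $v(a)=v(p,a)$ is finite, continuous, concave and nondecreasing. Let $\bar a\in(0,\infty]$ be the least budget at which it reaches its supremum. An *Engel bundle* for the budget $a\le\bar a$ is a best bundle costing at most $a$. For $a>\bar a$, it is $a/\bar a$ times an Engel bundle for $\bar a$. In both cases it costs exactly $a$ and has utility $v(a)$. This correspondence has compact values and a closed graph, so it admits measurable selections.

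Engel bundles $y$ at prices $p$ and $y'$ at prices $p'$ satisfy, whatever their budgets,
$$\langle p,y'\rangle\ge\langle p,y\rangle\quad\text{or}\quad\langle p',y\rangle\ge\langle p',y'\rangle.\tag{2.2}$$
To see this, write $y=\mu\tilde y$ with $\mu=\max\{1,a/\bar a\}$, and likewise $y'=\mu'\tilde y'$. Then $\tilde y$ is cheapest at $p$ among the bundles of utility at least $u(\tilde y)$, and $\mu>1$ only if $u(\tilde y)$ is maximal. After exchanging roles if necessary, $u(\tilde y')\ge u(\tilde y)$ and $\mu'\ge\mu$. This gives the first alternative.

We also need three functions $m,k,b$ of a revenue level $\rho\ge0$. Put $\rho_*=416/223$ and $c=123/52$, and define
$$
\begin{aligned}
\rho\le\rho_*:&\quad m=\tfrac{13}{16}+\tfrac{97}{512}\rho, && k=\tfrac58\rho, && b=1+\tfrac{13}{32}\rho,\\
\rho\ge\rho_*:&\quad m=\frac{\rho+2c}{c^2+1/16}, && k=m, && b=cm-1.
\end{aligned}\tag{2.3}
$$
At $\rho_*$ both lines give $m=k=260/223$ and $b=392/223$. The functions are increasing, $0\le k\le m$, and substitution shows that
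$$b^2+\frac{k^2}{16}=1+\rho m.\tag{2.4}$$
On each piece their derivatives satisfy $\dot b^2+\dot k^2/16=\dot m$. By the Cauchy–Schwarz inequality, the values at any two levels $\rho,\rho'$ therefore satisfy
$$(b-b')^2+\frac{(k-k')^2}{16}\le(\rho-\rho')(m-m').\tag{2.5}$$

**Definition 2.3** (Layered order) For a utility price $q>0$, let $R_q(a)=qv(a)-a$. Let $a_0$ maximize $R_q$ over $a\ge0$, put $\rho=R_q(a_0)$, and take $m,k$ from (2.3). For $s\in[k,m]$ put $a(s)=a_0$. For $s\in[0,k)$ let $a(s)>a_0$ solve
$$R_q(a(s))=\rho-\frac{k-s}{8}.$$
Suppose that $q$ and $a_0$ are chosen so that $\int_0^m a(s)\,ds=1$. If $y(s)$ is a measurable choice of Engel bundles for the budgets $a(s)$, then
$$x=\int_0^m y(s)\,ds$$
is a *layered order* at $p$.

Thus the consumer buys $m-k$ copies of revenue-maximizing bundles, and a mass $k$ of more expensive bundles whose revenue losses are spread uniformly. She adjusts her utility price until $\langle p,x\rangle=1$. If $u$ is homogeneous of degree one, then $\rho=k=0$ and $x$ is the ordinary Fisher demand.

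**Lemma 2.1** *A layered order exists at every $p\in\mathbb R^n_{++}$.*

The proof, an intermediate value argument, is in the Appendix.

**Theorem 2.1** (Law of demand) *Layered orders $x$ at $p$ and $x'$ at $p'$ satisfy $\langle p,x'\rangle+\langle p',x\rangle\ge2$. Equivalently, $\langle p-p',x-x'\rangle\le0$.*

*Proof* Mark the data of $x'$ by primes. Let $U=\int_0^m u(y(s))\,ds$. Integrating $qu(y(s))=R_q(a(s))+a(s)$ and using (2.4) gives
$$qU=\rho m-\frac{k^2}{16}+1=b^2.\tag{2.6}$$
Define the cross revenue losses
$$Q(s')=\rho-qu(y'(s'))+\langle p,y'(s')\rangle,\qquad Q'(s)=\rho'-q'u(y(s))+\langle p',y(s)\rangle.$$
We have $Q(s')\ge\rho-R_q(\langle p,y'(s')\rangle)\ge0$. Since $R_q$ is nonincreasing on $[a_0,\infty)$, the inequality $\langle p,y'(s')\rangle\ge a(s)$ implies $8Q(s')\ge k-s$. The symmetric statements hold for $Q'$.

By (2.2), the rectangle $[0,k]\times[0,k']$ is therefore covered by the sets $\{k-s\le8Q(s')\}$ and $\{k'-s'\le8Q'(s)\}$. Comparing areas gives $\int_0^{m'}Q+\int_0^mQ'\ge kk'/8$. Moreover, $qU'+q'U\ge2bb'$ by (2.6). Hence
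$$
\begin{aligned}
\langle p,x'\rangle+\langle p',x\rangle&=qU'+q'U-\rho m'-\rho'm+\int_0^{m'}Q+\int_0^mQ'\\
&\ge2bb'+\frac{kk'}{8}-\rho m'-\rho'm\\
&=2+(\rho-\rho')(m-m')-(b-b')^2-\frac{(k-k')^2}{16}\ \ge\ 2.
\end{aligned}
$$
The last line uses (2.4) and (2.5). ∎

**Theorem 2.2** (Utility of a layered order) *Every layered order $x$ at $p$ satisfies $u(x)\ge\frac{27}{28}\,v(p,1)$.*

The proof is in the Appendix. The next result shows that the constant cannot be raised much.

**Proposition 2.1** *Let $u(x)=\min\{7x^{(1)}+8x^{(2)},\,7+x^{(2)}\}$. Suppose that a rule assigns to each $p\in\mathbb R^2_{++}$ a bundle of cost at most $1$ and utility at least $\beta v(p,1)$. If any two of its choices satisfy $\langle p-p',x-x'\rangle\le0$, then $\beta\le37/38$.*

*Proof* Take $p=(1,5/4)$ and $p'=(1/2,1)$. Then $v(p,1)\ge7$ and $v(p',1)\ge8$. The assigned bundles satisfy
$$
\begin{aligned}
4\langle p-p',x\rangle&=2\,(7x^{(1)}+8x^{(2)})-12\langle p,x\rangle\ge14\beta-12,\\
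4\langle p-p',x'\rangle&=4\langle p',x'\rangle-3x'^{(2)}\le4-3(8\beta-7).
\end{aligned}
$$
Thus $14\beta-12\le25-24\beta$. ∎

## 3 Auction Design

We use the auction of [4]. In round $r$, consumer $i$ posts individual prices $p_i[r]\in\mathbb R^n_{++}$ and computes an order $x_i[r]$ at these prices. Each producer delivers each good to the consumers who offer most for it, splitting ties arbitrarily. The total deliveries $e_i[r]\ge0$ then satisfy
$$\sum_ie_i[r]=e,\qquad\sum_i\langle p_i[r],e_i[r]\rangle=\Big\langle\max_ip_i[r],\,e\Big\rangle.\tag{3.1}$$

Each consumer uses either Gale orders in all rounds or layered orders in all rounds. For a fixed time $t$, let $\operatorname{av}$ denote the average over $r=0,\dots,t$, and put
$$\bar p=\operatorname{av}\max_ip_i[r],\qquad\bar x_i=\operatorname{av}x_i[r],\qquad\Delta_i=\langle\bar p,\bar x_i\rangle-\operatorname{av}\langle p_i[r],x_i[r]\rangle.$$
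Then $\langle\bar p,\bar x_i\rangle\le w_i+\Delta_i$, with equality for layered orders. The number $\Delta_i$ also controls the quality of $\bar x_i$.

**Lemma 3.1** *For either kind of order, $\Delta_i\ge0$. Moreover:*

(a) *for Gale orders,* $\ \mathrm{LR}_i(\bar p)\le w_i\operatorname{av}\ln u_i(x_i[r])-\langle\bar p,\bar x_i\rangle+\Delta_i$;

(b) *for layered orders,* $\ \hat u_i(\bar x_i)\ge\big(\frac{27}{28}-2\sqrt{\Delta_i/w_i}\big)\,v_i(\bar p,w_i)$.

*Proof* (a) The function $\mathrm{LR}_i$ is convex and nonincreasing. So $\mathrm{LR}_i(\bar p)\le\operatorname{av}\mathrm{LR}_i(p_i[r])$, which is the claim. By concavity, the right-hand side in (a) is at most $\mathrm{LR}_i(\bar p)+\Delta_i$. Hence $\Delta_i\ge0$.

(b) Drop the index $i$, take $w=1$, and write $u$ for $\hat u$. Lowering $\bar p$ lowers $\Delta$ and raises $v$, so we may assume $\bar p=\operatorname{av}p[r]$. Averaging Theorem 2.1 over all pairs of rounds gives $\Delta\ge0$.

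Let $y$ be a best affordable bundle at $\bar p$, and scale $u$ so that $u(y)=1$. The function $u$ is the infimum of its affine majorants $\alpha+\langle g,\cdot\rangle$, and all of them have $\alpha\ge0$ and $g\ge0$. We add an artificial good and define
$$u^\sharp(x,\delta)=\inf_{(\alpha,g)}\big\{\alpha+\langle g,x\rangle+(1-\alpha)_+\,\delta\big\}.$$
This function satisfies Assumption 2.1 on $\mathbb R^{n+1}_+$. Since $(1-\alpha)_+\le\langle g,y\rangle$, we have
$$u^\sharp(x,0)=u(x),\qquad u^\sharp(x,\delta)\le u(x+\delta y),\qquad u^\sharp(0,\delta)\ge\delta\ \ \text{for }\delta\le1.$$
In round $r$, give the new good the price $\langle p[r],y\rangle+1-\langle\bar p,y\rangle$. A unit of it is then no better and no cheaper than $y$. So $(x[r],0)$ is a layered order for $u^\sharp$. The extended prices and orders have the averages $p^\sharp=(\bar p,1)$ and $x^\sharp=(\bar x,0)$.

Fix a majorant $(\alpha,g)$ and $\tau>0$, and put $G=(g,(1-\alpha)_+)$. Let $x'$ be a layered order for $u^\sharp$ at $p'=p^\sharp+\tau G$. Averaging Theorem 2.1 over $r$ gives
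$$2\le\langle p',x^\sharp\rangle+\langle p^\sharp,x'\rangle=2+\Delta+\tau\langle G,x^\sharp-x'\rangle.$$
The bundle $(0,1/(1+\tau))$ is affordable at $p'$. Thus, by Theorem 2.2,
$$\frac{27}{28}-\tau\le\frac{27}{28(1+\tau)}\le u^\sharp(x')\le\alpha+\langle G,x'\rangle\le\alpha+\langle g,\bar x\rangle+\frac\Delta\tau.$$
Take the infimum over $(\alpha,g)$ and optimize over $\tau$. ∎

It remains to make all $\Delta_i$ small and to clear the market. One inequality does both. Put $P=1+2W/\min_je^{(j)}$.

**Lemma 3.2** *Suppose that $\varepsilon\le W$ and*
$$\sum_i\operatorname{av}\big\langle p_i[r]-\pi,\ e_i[r]-x_i[r]\big\rangle\le\varepsilon\quad\text{for all }\pi\in[0,P]^n.\tag{3.2}$$
*Then $\langle\bar p,e\rangle\le W+\varepsilon$, and*
$$\sum_i\Delta_i+\Big\langle\bar p,\Big(e-\sum_i\bar x_i\Big)_+\Big\rangle+\Big\|\Big(\sum_i\bar x_i-e\Big)_+\Big\|_1\le\varepsilon.\tag{3.3}$$

*Proof* Taking $\pi=0$ and using (3.1) gives the first claim. Hence $\bar p^{(j)}\le P-1$ for all $j$. By (3.1), the left-hand side of (3.2) equals $\sum_i\Delta_i+\langle\bar p-\pi,\,e-\sum_i\bar x_i\rangle$. Choose $\pi^{(j)}=\bar p^{(j)}+1$ for goods in excess demand and $\pi^{(j)}=0$ for the others. ∎

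## 4 Algorithm for Approximate Fisher Equilibrium

Each consumer chooses her kind of order and a nondecreasing sequence of positive confidence parameters $\chi_i[t]$. She starts with $z_i[-1]=0$.

> **Algorithm (round $t=0,1,\dots$)**
>
> **Step 1** For each good $j$, consumer $i$ posts as $p_i^{(j)}[t]$ the unique solution $p>0$ of
> $$\chi_i[t]\,(p-1+\ln p)+2w_i\Big(1-\frac1p\Big)=-z_i^{(j)}[t-1].\tag{4.1}$$
> **Step 2** She computes her order $x_i[t]$ at the prices $p_i[t]$.
>
> **Step 3** Producers serve the highest offers, and she receives $e_i[t]$.
>
> **Step 4** She accumulates her excess supply: $z_i[t]=z_i[t-1]+e_i[t]-x_i[t]$.

The left-hand side of (4.1) increases from $-\infty$ to $\infty$, so Step 1 is well defined. When the accumulated excess demand is large, the price is nearly proportional to it, like the price forecast of [4]. The remaining terms keep prices positive and prevent a very large order from causing a price jump. This is what replaces compactness. No consumer needs to know $e$, $W$ or $P$.

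Define the remainder term
$$\varepsilon[t]=\frac1{t+1}\sum_{i,j}\Big[\tfrac32P^2\chi_i[t]+(e^{(j)}+w_i)^2\sum_{r=0}^t\frac1{\chi_i[r]}+2w_i\big(P+\ln(t+1)\big)+e^{(j)}\Big].$$
It depends neither on the utilities nor on the consumption sets.

**Lemma 4.1** *For every $t$, the algorithm satisfies (3.2) with $\varepsilon=\varepsilon[t]$.*

The proof is in the Appendix. We now state the main result, writing $\bar p[t]$ and $\bar x_i[t]$ for the averages of Section 3.

**Theorem 4.1** *Let Assumption 2.1 hold, and let $\chi_i[t]\to\infty$ and $\chi_i[t]/t\to0$ for all $i$. Then $\varepsilon[t]\to0$, and $\varepsilon[t]=O(t^{-1/2})$ if each $\chi_i[t]$ is proportional to $\sqrt{t+1}$.*

*Whenever $\varepsilon[t]\le W$, the budget violations, the value of unsold goods and the excess demands at $(\bar p[t],(\bar x_i[t])_i)$ add up to at most $\varepsilon[t]$. In addition:*

(a) *every consumer using layered orders has*
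$$\hat u_i(\bar x_i[t])\ge\Big(\frac{27}{28}-2\sqrt{\varepsilon[t]/w_i}\Big)\,v_i(\bar p[t],w_i);$$

(b) *every consumer using Gale orders has*
$$w_i\ln u_i(\bar x_i[t])-\langle\bar p[t],\bar x_i[t]\rangle\ge\mathrm{LR}_i(\bar p[t])-\varepsilon[t].$$

*The sequence of averages is bounded. If all consumers use layered orders, each of its limit points is a $\frac{27}{28}$-Fisher equilibrium in which all wealth is spent. If all use Gale orders, each limit point is a Fisher–Gale equilibrium. Its utility prices are the limits, along the same subsequence, of the geometric means of $w_i/u_i(x_i[r])$ over $r\le t$.*

*Proof* The claims about $\varepsilon[t]$ follow from its definition. Lemmas 4.1 and 3.2 give (3.3). By Lemma 3.1 all its terms are nonnegative, so $\Delta_i\le\varepsilon[t]$. This gives the bound on the violations, boundedness, and (a). Together with the concavity of $\ln u_i$, it also gives (b).

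Let $(p^*,(x_i^*)_i)$ be a limit point. By (3.3) it clears the market and respects all budgets. Consumers using layered orders spend exactly $w_i$.

Consider such a consumer, a bundle $y$ with $\langle p^*,y\rangle\le w_i$, and $\mu\in(0,1)$. Along the subsequence, $\mu y$ is eventually affordable at $\bar p[t]$, and $\hat u_i(\mu y)\ge\mu\hat u_i(y)$. By (a) and upper semicontinuity, $\hat u_i(x_i^*)\ge\frac{27}{28}\mu\,\hat u_i(y)$. Now let $\mu\to1$.

For a consumer using Gale orders, (b) and upper semicontinuity show that $x_i^*$ is a Gale order at $p^*$, and that $u_i(\bar x_i[t])\to u_i(x_i^*)$ along the subsequence. So $x_i^*$ maximizes the revenue for $q_i=w_i/u_i(x_i^*)$. Finally, Lemma 3.1(a) and concavity give
$$0\le\ln u_i(\bar x_i[t])-\operatorname{av}\ln u_i(x_i[r])\le\Delta_i/w_i.$$
Hence the geometric means converge to $q_i$. ∎

A final adjustment gives exact market clearing after finitely many rounds.

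**Corollary 4.1** *Let all consumers use layered orders, and suppose that $\eta=\varepsilon[t]/\min_{i,j}\{w_i,e^{(j)}\}\le1$. Divide $\bar p[t]$ and all $\bar x_i[t]$ by $1+\eta$, and distribute the remaining goods in proportion to unspent wealth. The result is a $\big(\frac{27}{28}-4\sqrt\eta\big)$-Fisher equilibrium. In particular, for $\chi_i[t]=\sqrt{t+1}$ the ratio $\frac{27}{28}-\delta$ is reached in $O(\delta^{-4})$ rounds, with a constant that depends only on $(w_i)_i$ and $e$.*

*Proof* By Lemma 3.2, the scaled bundles are feasible and affordable, and the supply is worth at most $W$ at the scaled prices. So the remaining goods are worth at most the total unspent wealth, and their distribution respects every budget. By concavity, the scaling lowers $\hat u_i$ and raises $v_i$ by a factor of at most $1+\eta$ each. Now apply Theorem 4.1(a). ∎

## Appendix

### Proof of Lemma 2.1

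Define $q_\infty\in(0,\infty]$ by $1/q_\infty=\lim_{a\to\infty}v(a)/a$. The function $v(a)-a/q_\infty$ is nonnegative and nondecreasing. If it vanishes identically, take $q=q_\infty$ and $a_0=16/13$.

Otherwise, consider $0<q<q_\infty$. Then $R_q(a)\to-\infty$ as $a\to\infty$, locally uniformly in $q$. Hence $\rho$ is continuous in $q$, and the maximizers $a_0$ form a compact interval that is upper semicontinuous in $q$. For $s<k$, the root $a(s)$ is unique, continuous in $q$ and locally bounded. The possible costs
$$(m-k)a_0+\int_0^ka(s)\,ds$$
therefore form an upper semicontinuous interval-valued map of $q$.

As $q\to0$, the costs tend to $0$, because $v(a)\le v(1)(1+a)$. On the other hand, $R_q(a)\ge\rho-(1-q/q_\infty)a$ for $a\ge a_0$. So the cost is at least
$$\frac{k^2}{16\,(1-q/q_\infty)}.$$
This tends to $\infty$ as $q\uparrow q_\infty$: if $q_\infty<\infty$, then $k$ is eventually bounded away from zero, and otherwise $k\to\infty$. By connectedness, the cost $1$ is attained. ∎

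### Proof of Theorem 2.2

Put $V=qv(1)$ and $\omega(s)=qv(a(s))$. Then $V\le1+\rho$, and $\int_0^m\omega=b^2$ by (2.6).

If $m\le1$, then $\rho\le\rho_*$. Concavity and nonnegativity of $u$ give
$$qu(x)\ge\int_0^m\omega=\Big(\tfrac{19}{32}+\tfrac{13}{32}(1+\rho)\Big)^2\ge\tfrac{247}{256}(1+\rho)\ge\tfrac{27}{28}V.$$

From now on let $d=m-1>0$. Since $x\ge\int_0^1y(s)\,ds$, Jensen's inequality gives $qu(x)\ge V-L$, where
$$L=\int_0^1g(s)\,ds,\qquad g(s)=V-\omega(s).$$
We must show that $L\le V/28$. If $a(1)\ge1$, then $L\le0$. So assume $a(1)<1$.

*Reduction to two variables.* Define $\zeta\ge0$ by $V=1+\rho-\zeta/8$. For $\sigma>0$ let
$$f(\sigma)=\max\{qv(a):R_q(a)\ge\rho-\sigma/8\},$$
and put $f(0)=qv(a_0)$. The function $f$ is concave and nondecreasing, and $\omega(s)=f((k-s)_+)$.

If $\zeta>0$, then $V=f(\zeta)$ and $(k-1)_+<\zeta$, and we put $g_0(s)=\big(1-(k-s)_+/\zeta\big)_+$. If $\zeta=0$, then $a(s)>1$ for $s<k$, so $k\le1$, and we let $g_0$ be the indicator of $\{s\ge k\}$.

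In both cases $g_0(1)>0$, and $g\le0$ where $g_0=0$. Where $g_0>0$, the ratio $g/g_0$ is nondecreasing; for $\zeta>0$ this is the concavity of $f$. With $\gamma=g(1)/g_0(1)\ge0$, we thus have $g\le\gamma g_0$ on $[0,1]$ and $g\ge\gamma g_0$ on $[1,m]$. Put
$$D=\int_0^mg=mV-b^2,\qquad J_1=\int_{-\infty}^1g_0,\qquad J_2=\int_1^mg_0.$$
Then $L\le\gamma J_1$ and $D-L\ge\gamma J_2$. Therefore
$$L\le\lambda D,\qquad\lambda=\frac{J_1}{J},\qquad J=J_1+J_2=\frac\zeta2+m-k.$$
We may assume $D>0$.

Put $\xi=d/(2J)$. If $k\le1$, then $J_2=d$ and $\lambda=1-2\xi$. If $k>1$, then $\xi<1$ and $J_2=d-(k-1)^2/(2\zeta)$, so
$$\lambda=1-2\xi+\frac{(k-1)^2}{2\zeta J}\le(1-\xi)^2.$$
The last inequality is equivalent to $2(m-k)(k-1)^2\le\zeta\,(m-k)(d+k-1)$. This holds because $\zeta\ge k-1$ and $d\ge k-1$.

Eliminating $\zeta=d/\xi-2(m-k)$ and using (2.4), we obtain
$$16D=16d+(2m-k)^2-\frac{2md}\xi,\qquad16V=16(1+\rho)+4(m-k)-\frac{2d}\xi.\tag{A.1}$$
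Here $m$, $k$ and $\rho$ are functions of $d$. We prove $\lambda D\le V/28$ in three cases.

*Case 1: $k\le1$.* For $\rho\le\rho_*$ we have
$$k=\frac{60+320d}{97},\qquad\rho=\frac85k,\qquad2m-k=\frac{134-126d}{97}.\tag{A.2}$$
Fix $\xi\in(0,1/2]$, and use (A.1) to regard $H=16\,(V/28-(1-2\xi)D)$ as a function of $d$. Its derivative is at least
$$\frac{75.25-2/\xi}{28}-(1-2\xi)\Big(12.42-\frac2\xi\Big)=24.84\,\xi+\frac{27}{14\,\xi}-13.7325.$$
This is positive, since the first two terms add up to more than $13.8$.

For fixed $\xi$, the expression for $\zeta$ increases with $d$ and is negative at $d=0$. So it suffices to check $H\ge0$ at $\zeta=0$. There $\lambda=(1-k)/(m-k)$, $D=d+k^2/16$ and $V=1+8k/5$. We compute
$$320\,(m-k)(V-28\lambda D)=560k^3+1799.2k^2-4203k+1940.$$
This cubic is convex on $[0,1]$. At $k=0.84$ its value exceeds $10$ and its slope lies in $[0,6]$. Hence it is positive on $[0,1]$.

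*Case 2: $k>1$ and $\rho\le\rho_*$.* Here (A.2) holds and $37/320\le d\le37/223$. Both $b$ and $b/m$ increase with $\rho$ on this piece. Evaluating at $k=1$ gives
$$V\ge\frac{b^2}m\ge\frac{1.65^2}{1.115625}>2.44.$$
By (A.1) and $2\xi+5md/(8\xi)\ge\sqrt{5md}$,
$$2(1-\xi)+5D\le2+5d+\tfrac5{16}(2m-k)^2-\sqrt{5md}.$$
The right-hand side is convex in $d$, and its values at the two endpoints are below $2.249$ and $2.271$. The inequality of arithmetic and geometric means now gives
$$\lambda D\le\tfrac15(1-\xi)^2\cdot5D\le\frac{2.271^3}{135}<0.0868<\frac{2.44}{28}.$$

*Case 3: $\rho\ge\rho_*$.* Here $k=m$ and $\rho\ge0.92677+5.657d$. Put $\ell=(1-\xi)^2$. By (A.1),
$$16\,(V/28-\ell D)\ge A-Bd+Cd^2,$$
where
$$A=1.101-\ell,\qquad B=\ell\Big(18-\frac2\xi\Big)-3.232+\frac1{14\,\xi},\qquad C=\ell\Big(\frac2\xi-1\Big).$$
Since $A,C>0$, it suffices to show $B\le2\sqrt{AC}$.

For $\xi\le0.1$ we have $\xi B\le-0.162+1/14<0$. For $\xi\ge0.1$ put $\nu=1-\ell=\xi(2-\xi)\ge0.19$. Then
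$$\xi^2AC=\ell\,\nu(\nu+0.101)\ge\ell\,(\nu+0.045)^2.$$
Consequently, for $0.1\le\xi<1$,
$$
\begin{aligned}
\xi\,\big(2\sqrt{AC}-B\big)&\ge2.018-14.858\,\xi+32\,\xi^2-16\,\xi^3\\
&=(\xi-0.3)^2(22.4-16\,\xi)+0.022\,\xi+0.002>0.
\end{aligned}
$$
This completes the proof. ∎

### Proof of Lemma 4.1

Fix a consumer and a good, and drop their indices. Thus $e$ is the supply of this good, and $p[r]x[r]\le w$. Put $g[r]=z[r]-z[r-1]$, so that $-x[r]\le g[r]\le e-x[r]$. Define
$$\phi(p)=p\ln p-p+1+\tfrac12(p-1)^2,\qquad h_r(p)=\chi[r]\,\phi(p)+2w\,(p-1-\ln p),$$
and
$$\psi_r(z)=\min_{p>0}\,\{zp+h_r(p)\}.$$
Then $\psi_0(0)=0$ and $\psi_{r+1}\ge\psi_r$. The minimizer is $\psi_r'(z)$, and (4.1) says that $p[r]=\psi_r'(z[r-1])$. Since $\phi''(p)=1+1/p$,
$$0\le-\psi_r''(z)\le\frac{\min\{1,\psi_r'(z)\}}{\chi[r]}.\tag{A.3}$$

*One round.* Suppose that $g[r]<0$, and let $p=\psi_r'(z)$ for some $z\in[z[r],z[r-1]]$. Then $p\ge p[r]$, and
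$$2w\Big(\frac1{p[r]}-\frac1p\Big)\le h_r'(p)-h_r'(p[r])\le x[r]\le\frac w{p[r]}.$$
Thus $p\le2p[r]$. We apply Taylor's formula with (A.3), bounding the minimum by $1$ if $g[r]\ge0$ and by $2p[r]$ otherwise. This gives
$$g[r]\,p[r]\le\psi_r(z[r])-\psi_r(z[r-1])+\frac{e^2/2+w\,x[r]}{\chi[r]}.\tag{A.4}$$

*Accumulated orders.* If $p[r]\ge1$, then $z[r]\ge z[r-1]-w$. If $p[r]<1$, then (4.1) gives $z[r-1]\ge2w/p[r]-2w$, and hence $z[r]\ge-w$. By induction, $z[t]\ge-(t+1)w$. It follows that $\sum_{r\le t}x[r]\le(t+1)(e+w)$ for all $t$. Since $1/\chi[r]$ is nonincreasing, summation by parts yields
$$\sum_{r\le t}\frac{x[r]}{\chi[r]}\le(e+w)\sum_{r\le t}\frac1{\chi[r]}.$$

*Summation.* For $\pi\in[0,P]$ put $\pi'=\max\{\pi,1/(t+1)\}$. Summing (A.4) and using $\psi_t(z[t])\le z[t]\pi'+h_t(\pi')$, we get
$$\sum_{r\le t}g[r]\,(p[r]-\pi)\le z[t](\pi'-\pi)+h_t(\pi')+(e+w)^2\sum_{r\le t}\frac1{\chi[r]}.$$
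Here $z[t](\pi'-\pi)\le e$, because $z[t]\le(t+1)e$. Also $\phi\le\frac32P^2$ on $(0,P]$, so
$$h_t(\pi')\le\tfrac32P^2\chi[t]+2w\big(P+\ln(t+1)\big).$$
Summing over consumers and goods and dividing by $t+1$ proves the lemma. ∎
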